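# NONCONTINUOUS FUNCTIONALS ADDITIVE ON INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

We determine when every real functional that is additive on independent random variables is the sum of an additive functional and a law-invariant one. No regularity is assumed. On a symmetric ideal of random variables over a nonatomic probability space, this happens exactly when the space is **saturated** and the ideal is closed under **square roots of tail probabilities**. The proof solves a law-invariant 2-cocycle equation. Over any nonatomic space, we also decompose the additive entropies defined on all countable partitions, and we find all continuous solutions on $L^p$, $1\le p<\infty$, and all monotone solutions on $L^\infty$.

*AMS subject classifications:* Primary 60E05, 39B52; secondary 94A17, 46E30

*Keywords and phrases:* independence, law invariance, additive partition entropy, 2-cocycle, saturated probability space

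**1. Introduction.** Paszkiewicz and Sobieszek [12] studied real functions $I$ of finite partitions that add over independent partitions. They found that a continuous $I$ differs from a function of the measures of atoms only by an integral of the information function
$$L(\mathcal A)=\sum_i 1_{A_i}\log_2\frac1{P(A_i)}.$$
Sobieszek [14] obtained the corresponding result without continuity, by solving a cocycle equation. Remark 3 of [12] notes that $I$ is really a functional of the random variable $L(\mathcal A)$ satisfying
$$\Phi(X+Y)=\Phi(X)+\Phi(Y)\qquad\text{for independent }X,Y, \tag{1}$$
but does not pursue this view.

Equation (1) has a literature of its own; see [3, 4, 10, 11, 13, 15]. These works assume that $\Phi$ is *law-invariant*, that is, that $\Phi(X)$ depends only on the law of $X$. We ask what this assumption leaves out.

Theorem 1 identifies the symmetric ideals on which it leaves out nothing but the functionals additive on all pairs. Over a saturated space these ideals include the bounded variables, the subgaussian ones, those with all moments, and the space of all random variables. They never include $L^p$ with $0<p<\infty$. Theorem 2 carries the decomposition of [14] over to countable partitions. Theorems 3 and 4 remove law invariance from the classifications of Mattner [10], in its $L^p$ form, and of Mu, Pomatto, Strack and Tamuz [11].

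Exchanging values between two independent objects is an idea of [12], and the reduction to a cocycle follows [14]. In those papers finitely many values are moved, two at a time. Here a continuum of possibly unbounded values has to be moved with finitely many applications of (1).

**2. The main result.** Throughout, $(\Omega,\mathcal X,P)$ is a nonatomic, countably additive probability space, and objects equal almost surely are identified. We write $L^0$ for the space of real random variables and $X\sim X'$ for equality of laws. A functional is *additive* if it satisfies (1) for all pairs, independent or not.

A *symmetric ideal* is a linear space $\{0\}\ne V\subset L^0$ such that $Y\in V$ whenever $X\in V$ and
$$P(|Y|>t)\le C\,P(|X|>t)\qquad(t\ge0) \tag{2}$$
holds with $C=1$. Any other $C$ then does as well: cut a copy of $Y$ into $n\ge C$ pieces by an independent equipartition. In particular $L^\infty\subset V$.

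Let $X^\sharp\ge0$ denote any variable with
$$P(X^\sharp>t)=P(|X|>t)^{1/2}.$$
We call $V$ *root-closed* if $X\in V$ implies $X^\sharp\in V$.

The probability space is *saturated* if there is no set of positive measure on which $\mathcal X$ is countably generated modulo null sets. An example is an uncountable product of unit intervals. Equivalently, every random vector is independent of some uniform variable; see [8]. On such a space we may always adjoin a random vector with a prescribed conditional law given those already constructed. If the latter take countably many values, nonatomicity is enough for this.

Example 1. *If $\Lambda$ is additive and $\Psi$ is a law-invariant solution of (1), then $\Lambda+\Psi$ solves (1).*

The next two examples are not of this form.

Example 2. *Suppose that the symmetric ideal $V$ is not root-closed, and put $V_0=\{X:X^\sharp\in V\}$. For a suitable linear functional $\tau$ on $V$ vanishing on $V_0$, take $\Phi(X)=\tau(|X|)$.*

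By (2), $V_0$ is a symmetric ideal contained in $V$. It contains $\min(|X|,|Y|)$ for independent $X,Y\in V$, because
$$\big(P(|X|>t)P(|Y|>t)\big)^{1/2}\le P(|X|+|Y|>t).$$
A Lipschitz function $f$ with $f(0)=0$ satisfies $|f(x+y)-f(x)-f(y)|\le C\min(|x|,|y|)$. Hence $X\mapsto\tau(f(X))$ solves (1).

Take independent $X\sim X'$ with $0\le X\in V\setminus V_0$. Since $X\le|X-X'|+\min(X,X')$, we have $X-X'\notin V_0$. So we can arrange $\tau(X)\ne\tau(X')$. If $\Phi=\Lambda+\Psi$, then $2\Phi(X)=\Psi(X)+\Psi(-X)$ is law-invariant, a contradiction.

Example 3. *Suppose that $\mathcal X$ is countably generated modulo null sets on $G$, where $P(G)>0$. Let $K\subset[1,2]$ be a Cantor set linearly independent over $\mathbb Q$ (see [7, §19]). Let $X$ vanish off $G$, take values in $K$ on $G$, and generate $\mathcal X$ there. Take for $\Phi$ the indicator of the line $\{X+c:c\in\mathbb R\}$.*

A variable independent of $X$ has the same law on $G$ as on $\Omega$, and on $G$ it is independent of itself. Hence it is constant.

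Next, suppose $X+c=Y+Z$ with $Y,Z$ independent. For $y,y'$ and $z,z'$ in their respective supports,
$$(y+z)+(y'+z')=(y+z')+(y'+z)$$
is a relation in $(K\cup\{0\})+c$. It forces $y=y'$ or $z=z'$. Thus $Y$ or $Z$ is constant.

Consequently all three terms of (1) vanish unless a summand is constant, and in that case (1) is clear. Now take $X'\sim X$ independent of some nonconstant variable. Then $\Phi(2X)-2\Phi(X)=-2$ and $\Phi(2X')-2\Phi(X')=0$, which is impossible for $\Lambda+\Psi$.

Theorem 1. *For a symmetric ideal $V$ the following are equivalent.*

*(i) Every solution $\Phi\colon V\to\mathbb R$ of (1) has the form*
$$\Phi=\Lambda+\Psi,$$
*where $\Lambda$ is additive and $\Psi$ is a law-invariant solution of (1).*

*(ii) The probability space is saturated and $V$ is root-closed.*

*Moreover, (i) holds for the space of simple random variables over every nonatomic space.*

Proof. Examples 2 and 3 show that (i) implies (ii). For the remaining assertions consider the *defect*
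$$\delta(X,Y)=\Phi(X+Y)-\Phi(X)-\Phi(Y).$$
Lemma 1 shows that $\delta$ is law-invariant, and Lemma 2 derives the decomposition from this. The first lemma has a weaker hypothesis than (1), which we shall need in Section 3.

Lemma 1. *Let $V$ be one of the following:*

*(a) the simple random variables;*

*(b) all random variables with values in a countable additive submonoid $\Gamma$ of $\mathbb R$;*

*(c) a root-closed symmetric ideal over a saturated space.*

*Let $\Phi\colon V\to\mathbb R$. If $\delta(X,Y)$ depends only on the law of $(X,Y)$ when $X$ and $Y$ are independent, then the same is true for all pairs.*

Proof. **I.** Regard $\delta$ as a function of vectors in $V^2$. Suppose that
$$(\eta,\theta)\sim(\eta',\theta'),\qquad \eta+\theta=\eta'+\theta'. \tag{3}$$
If $\eta$ and $\theta$ are independent, apply the hypothesis to their first coordinates, their second coordinates, and their coordinate sums. This gives $\delta(\eta)+\delta(\theta)=\delta(\eta')+\delta(\theta')$.

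Now keep (3), but assume only that the conditional law $Q(\eta,\cdot)$ of $\theta$ given $\eta$ satisfies $Q(\eta,\cdot)\le n\rho$. Here $n\ge2$ is an integer and $\rho$ is the law of a vector in $V^2$.

Take $K$ uniform on $\{1,\dots,n\}$ and independent of the four vectors. Let $\eta^k$ equal $\eta'$ on $\{K\le k\}$ and $\eta$ elsewhere. Given all these variables, draw $\tau_k$ from the law
$$\frac{n\rho-Q(\eta^k,\cdot)}{n-1}.$$
Let $(\theta_k,\theta_k')$ equal $(\theta,\theta')$ on $\{K=k\}$ and $(\tau_k,\tau_k)$ elsewhere.

If $\mu$ is the law of $\eta$, then both $(\eta^{k-1},\theta_k)$ and $(\eta^k,\theta_k')$ have the law
$$\mu(dx)\Big[\tfrac1nQ(x,dy)+\tfrac1n\big(n\rho(dy)-Q(x,dy)\big)\Big]=\mu\otimes\rho .$$
They also have the same sum. Applying the independent case for $k=1,\dots,n$, we get
$$\delta(\eta)-\delta(\eta')=\sum_{k=1}^n\big(\delta(\theta_k')-\delta(\theta_k)\big). \tag{4}$$
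If $\rho$ is a product law on $\mathbb R^2$, the right side vanishes by hypothesis.

**II.** Any two vectors with the same law have a common independent copy. So it suffices to prove $\delta(\xi)=\delta(\xi')$ for independent $\xi,\xi'\in V^2$ with a common law $\mu$. We shall use (4) with $(\eta,\theta,\eta',\theta')=(\xi,\xi',\xi',\xi)$, for which $Q=\mu$. In case (a) we may take $\rho$ uniform on a finite product set, and we are done.

In the other cases we choose increasing sets $0\in B_1\subset B_2\subset\cdots$ and sets $S_j$, $T_j=S_j+B_j$, such that
$$\mu(B_j\times B_j)\ge1-16^{-j},\qquad 0<|T_j|\le2|S_j|<\infty .$$

In case (b), $|\cdot|$ is cardinality, $B_j\subset\Gamma$ is finite, and $S_j=B_j+\dots+B_j$. A suitable number of summands exists because these sumsets grow polynomially.

In case (c), $|\cdot|$ is length and $B_j=S_j=[-r_j,r_j]$, where
$$r_j=1+\inf\{t\ge0:P(\|\xi\|>t)\le16^{-j}\}$$
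and $\|\cdot\|$ is the maximum norm on $\mathbb R^2$.

Put $J(x)=\min\{j:x\in B_j\times B_j\}$, so that $\mu(J=j)\le16^{1-j}$. Let $u_j$ be the uniform law on $T_j$. Define the probability laws
$$\nu=c\,4^{J}\mu,\qquad \lambda=\sum_{j\ge1}2^{-j}u_j,$$
where $c$ is a normalizing constant.

These are laws of elements of $V^2$ and $V$ respectively. Only case (c) needs an argument. If $P(N=j)=2^{-j}$ for $j\ge1$, then
$$P(r_N-1>t)=P\big(16^{-N}<P(\|\xi\|>t)\big)\le2P(\|\xi\|>t)^{1/4}.$$
Root-closedness and (2) give $r_N\in V$. The tails of $\nu$ and $\lambda$ are bounded by a constant times the tail of $2r_N$, so (2) applies again.

Apply (4) with $\rho=\nu$ and $n$ large. It remains to show that $\delta(\zeta)=\delta(\zeta')$ for
$$\zeta=\xi1_G+\tau1_{G^c},\qquad \zeta'=\xi'1_G+\tau1_{G^c},$$
where $G,\xi,\xi',\tau$ are independent, $P(G)=1/n$, and $\zeta$ has law $\nu$.

**III.** The gain is that a large value of $\zeta$ makes $G$ unlikely:
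$$P(G\mid\zeta)=\frac{4^{-J(\zeta)}}{nc}.$$
Let $M=\max(J(\xi),J(\xi'))$ on $G$, and $M=1$ elsewhere. Then $4^M\le4+4^{J(\zeta)}1_G+4^{J(\xi')}$, and $\xi'$ is independent of $\zeta$. Hence, for a constant $C$,
$$P(M=j\mid\zeta)\le C4^{-j}.$$

Given all the preceding variables, draw $U$ uniformly from $S_M\times S_M$. Put $\theta=U+\xi'1_G$ and $\theta'=U+\xi1_G$. The pairs $(\zeta,\theta)$ and $(\zeta',\theta')$ satisfy (3), by the symmetry between $\xi$ and $\xi'$.

Given the preceding variables, $\theta$ is uniform on a translate of $S_M\times S_M$ inside $T_M\times T_M$. So its conditional law given $\zeta$ is at most
$$4C\sum_j4^{-j}\,u_j\otimes u_j\le4C\,\lambda\otimes\lambda .$$
A second application of (4), with the product law $\rho=\lambda\otimes\lambda$, gives $\delta(\zeta)=\delta(\zeta')$. □

The second lemma uses neither equation (1) nor root-closedness.

Lemma 2. *Let $V$ be any symmetric ideal over a saturated space, or the simple random variables over a nonatomic space. If the defect of $\Phi\colon V\to\mathbb R$ depends only on the joint law, then $\Phi$ is the sum of an additive functional and a law-invariant one.*

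Proof. For $X\sim X'$ write $\Delta(X,X')=\Phi(X)-\Phi(X')$. The hypothesis says that
$$\Delta(X+Y,X'+Y')=\Delta(X,X')+\Delta(Y,Y')\quad\text{if }(X,Y)\sim(X',Y'). \tag{5}$$
Call a finite family $z=(X_i,X_i')_{i\le n}$ a *cycle* if $X_i\sim X_i'$ for each $i$ and $\sum X_i=\sum X_i'$. Put $\Delta(z)=\sum\Delta(X_i,X_i')$.

It is enough to show that $\Delta(z)=0$ for every cycle. For then
$$\Lambda\Big(\sum(X_i-X_i')\Big)=\sum\Delta(X_i,X_i')$$
is well defined on the group generated by differences of equidistributed variables. It extends additively to $L^0$ because $\mathbb R$ is divisible, and $\Phi-\Lambda$ is law-invariant.

By induction, $\Phi(\sum X_i)-\sum\Phi(X_i)$ depends only on the joint law of the $X_i$. Hence $\Delta(z)$ depends only on the law of $z$. Further, let $(\Omega_l)$ be a finite partition such that $X_i$ and $X_i'$ have the same distribution on each $\Omega_l$. Then (5) gives
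$$\Delta(z)=\sum_l\Delta(z1_{\Omega_l}). \tag{6}$$

Steps I and II treat simple and bounded cycles in a relative form. Fix a countable partition $\mathcal P$. *In these two steps, laws, probabilities, expectations and independence are conditional on $\mathcal P$*, also in the hypothesis and in the definition of a cycle. The words "simple" and "bounded" keep their usual meaning. The observations above remain valid.

**I.** Let $z$ be simple, with range $F\subset\mathbb R^{2n}$. Consider the nonnegative measures on $F$ under which $x_i$ and $x_i'$ have equal distributions for every $i$. They form a rational polyhedral cone. This cone is generated by finitely many nonzero integer-valued measures $q_l$.

On each cell of $\mathcal P$, write the law of $z$ as a nonnegative combination of the $q_l$. By nonatomicity we obtain a finite partition $(\Omega_l)$ with the following property. Each $\Omega_l$ splits into $q_l(F)$ sets of equal probability, and $z$ is constant on each of them, taking the value $v$ on $q_l(v)$ of them.

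Permuting the values among these sets preserves the law of $z1_{\Omega_l}$, and therefore preserves $\Delta(z1_{\Omega_l})$. The average over all permutations is zero, because $X_i'1_{\Omega_l}$ is itself a permutation of $X_i1_{\Omega_l}$. By (6), $\Delta(z)=0$.

This proves the lemma for simple variables. It also provides a finitely additive set function $m$ such that $\Phi(1_A)-m(A)$ depends only on $P(A)$.

**II.** Let $z$ be bounded. By (5) we may replace each $(X_i,X_i')$ with the two pairs $(X_i^+,X_i'^+)$ and $(X_i'^-,X_i^-)$. So assume that all entries are nonnegative and that $\sum X_i\le c$.

Take an integer $N\ge c+1$ and an event $B$ independent of $z$ with $P(B)=1/N$. By (6), $\Delta(z1_B)=\Delta(z)/N$. Hence we may assume that the entries and their partial sums lie in
$$\mathcal S=\{X:0\le X\le c1_B\}.$$

For $S\le T$ in $\mathcal S$, a *reservoir* for $(S,T)$ consists of a set $A\subset B^c$ and a variable $R$, vanishing off $A$, such that
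$$P(A,\ R\in dt)=P(S\le t<T)\,dt .$$
One exists because $\mathsf E(T-S)\le P(B^c)$. Take $U$ uniform on $[0,1]$ and independent of $(S,T,1_B)$, and put
$$Y=T+U1_B+R,\qquad Y'=S+U1_B+R+1_A .$$
Both vanish off $A\cup B$, and on $A\cup B$ both have the density $P(B,\ S\le t<T+1)$. So $Y\sim Y'$. Define
$$\ell(S,T)=\Delta(Y,Y')+m(A).$$

We have $Y+1_A=Y'+(T-S)$, and the joint law of these four terms is determined by the law of $(S,T)$. Therefore $\ell(S,T)-\Phi(T-S)$ depends only on the law of $(S,T)$. In particular $\ell$ does not depend on the choices made. We claim that
$$\ell(0,T)=\ell(0,S)+\ell(S,T),\qquad \ell(S,T)=\ell(0,T-S). \tag{7}$$

For the first identity, take disjoint reservoirs $(A_1,R_1)$ for $(0,S)$ and $(A_2,R_2)$ for $(S,T)$, with a common $U$. Their union is a reservoir for $(0,T)$. Between the variables $Y,Y'$ attached to the union, insert
$$Y''=S+U1_B+R_1+R_2+1_{A_2}.$$
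The pair $(Y,Y'')$ is the one attached to $(S,T)$, with the disjointly supported term $R_1$ added to both members. Likewise $(Y'',Y')$ is the pair attached to $(0,S)$, with $R_2+1_{A_2}$ added. By (5) these additions do not change $\Delta$, and the identity follows.

For the second identity, choose $A\subset B^c$ and variables $S_0,R_0$ vanishing off $A$, with
$$P(A,\ S_0\in ds,\ R_0\in dt)=P(S\in ds,\ 0\le t<T-S)\,dt .$$
Then $(A,R_0)$ is a reservoir for $(0,T-S)$; call its pair $(Y_0,Y_0')$. Also $(A,R_0+S_0)$ is a reservoir for $(S,T)$, with pair $(Y_0+Z,Y_0'+Z)$, where $Z=S+S_0$. On $A\cup B$, both $(Z,Y_0)$ and $(Z,Y_0')$ have the distribution
$$P(B,\ S\in ds,\ 0\le t<T-S+1)\,dt,$$
and elsewhere both vanish. So (5) applies, and (7) is proved.

Thus $X\mapsto\ell(0,X)$ is additive within $\mathcal S$ and differs from $\Phi$ by a function of the law. Hence $\Delta(z)=0$.

The construction also shows that *every bounded $f$ of mean zero is a finite sum of differences of equidistributed bounded variables* (compare Kwapień [9]). Indeed, cut $f$ by an independent equipartition into $N\ge\|f\|_\infty+1$ pieces $f1_B$. Reservoirs give $f^\pm1_B=1_{A_\pm}+Y_\pm-Y_\pm'$, and $P(A_+)=P(A_-)$.

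**III.** We return to unconditional laws. For a countable partition $\mathcal P$, let $V_{\mathcal P}$ consist of those $f$ that have integral zero on each cell and satisfy $|f|\le b$ for some $\mathcal P$-measurable $b\in V$, $b\ge1$.

Apply Step II to the functionals $X\mapsto\Phi(bX)$ on $L^\infty$. Each $f\in V_{\mathcal P}$ is a finite sum $\sum(X_i-X_i')$, where $X_i,X_i'$ are equidistributed on every cell and bounded by a multiple of $b$. The number
$$\Lambda_{\mathcal P}(f)=\sum\Delta(X_i,X_i')$$
does not depend on the representation; to compare two bounds $b,b'$, use $b+b'$. So $\Lambda_{\mathcal P}$ is additive on $V_{\mathcal P}$.

A representation relative to a refinement of $\mathcal P$, with the same $b$, is also one relative to $\mathcal P$. Hence
$$\Lambda_{\mathcal P}(f)=\Lambda_{\mathcal Q}(f)\quad\text{if }f\in V_{\mathcal P}\cap V_{\mathcal Q}\text{ has integral zero on each cell of }\mathcal P\vee\mathcal Q. \tag{8}$$
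In subscripts, an integer-valued variable will stand for the partition it generates.

Let $z$ be any cycle in $V$. Inserting an independent copy between $X_i$ and $X_i'$, we may assume that these two are independent. Let $J_i$ be the least integer $j\ge0$ with $|X_i|+|X_i'|\le2^j$, and put $f_i=X_i-X_i'$. Then $2^{J_i}\in V$ and $(X_i,J_i)\sim(X_i',J_i)$. Thus
$$\Delta(z)=\sum_i\Lambda_{J_i}(f_i),\qquad \sum_if_i=0 .$$
We bring these terms to a common scale, one dyadic level at a time. A related bookkeeping occurs in the theory of symmetric functionals [2].

Let $\mathcal J$ be the partition generated by all the $J_i$. Put $J=\max J_i$ and $k_i=J-J_i$. Take a partition independent of $z$ into a set $C_*$ of probability $1/2$ and sets $C_{i,k}$ of probability $2^{-k}/(4n)$, where $1\le i\le n$ and $k\ge0$. Let $e_*$ and $e_{i,k}$ be their indicators divided by their probabilities. Put
$$M=J\ \text{ on }C_*,\qquad M=\min(J_i+k,J)\ \text{ on }C_{i,k}.$$
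Then $2^M\in V$. Let $\mathcal M_0$ be the partition that groups the values of $M$ as $\{0,1\},\{2,3\},\dots$, and let $\mathcal M_1$ group them as $\{0\},\{1,2\},\{3,4\},\dots$.

We have $f_i=u_i+g_i^0+g_i^1+v_i+w_i$, where
$$u_i=f_ie_{i,0},\qquad v_i=f_i(e_*-e_{i,k_i}),\qquad w_i=f_i(1-e_*),$$
$$g_i^\varepsilon=\sum_{\substack{0\le k<k_i\\ J_i+k\equiv\varepsilon\ (\mathrm{mod}\ 2)}}f_i\,(e_{i,k+1}-e_{i,k}).$$
The variables $u_i,v_i,g_i^\varepsilon$ are bounded in modulus by $4n2^M$, and $w_i$ by $2^J$. We apply (8) three times.

1. We have $u_i\in V_{J_i}$, and $M=J_i$ on its support. So $\Lambda_{J_i}(u_i)=\Lambda_M(u_i)$.
2. By independence, $g_i^0,g_i^1,v_i,w_i$ lie in $V_{\mathcal J}$. Their sum $f_i-u_i$ also lies in $V_{J_i}$. So $\Lambda_{J_i}(f_i-u_i)=\Lambda_{\mathcal J}(f_i-u_i)$.
3. On a cell of $\mathcal J$, the variable $v_i$ is supported in $\{M=J\}$. On the same cell, each summand of $g_i^\varepsilon$ has integral zero and is supported in one cell of $\mathcal M_\varepsilon$. So $\Lambda_{\mathcal J}(v_i)=\Lambda_M(v_i)$ and $\Lambda_{\mathcal J}(g_i^\varepsilon)=\Lambda_{\mathcal M_\varepsilon}(g_i^\varepsilon)$.

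Put $h=\sum(u_i+v_i)$ and $g^\varepsilon=\sum g_i^\varepsilon$. Since $\sum w_i=0$, we obtain
$$\Delta(z)=\Lambda_M(h)+\Lambda_{\mathcal M_0}(g^0)+\Lambda_{\mathcal M_1}(g^1),\qquad h+g^0+g^1=0 .$$
The integrals $x_l^\varepsilon$ of $g^\varepsilon$ over $\{M=l\}$ satisfy
$$x_0^1=0,\qquad x_l^0+x_l^1=0,\qquad x_l^\varepsilon+x_{l+1}^\varepsilon=0\ \text{ for }l\equiv\varepsilon\pmod 2 .$$
By induction on $l$ they all vanish. So (8) lets us replace both $\Lambda_{\mathcal M_\varepsilon}$ with $\Lambda_M$, and $\Delta(z)=\Lambda_M(0)=0$. □

A solution of (1) has zero defect on independent pairs, so Lemmas 1 and 2 give $\Phi=\Lambda+\Psi$. The difference $\Psi=\Phi-\Lambda$ again solves (1), and Theorem 1 is proved. □

Erdős [1] showed that every symmetric real 2-cocycle on an abelian group is the defect of some function. Together with Lemma 2 this gives a law-invariant form of his theorem. Its counterpart for indicators of disjoint sets is the equation on $[0,1]$ solved in [14].

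Remark 1. *Let $V$ be a symmetric ideal over a saturated space. Suppose that $f\colon V^2\to\mathbb R$ depends only on the joint law, and that*
$$f(X,Y)=f(Y,X),\qquad f(X,Y+Z)+f(Y,Z)=f(X+Y,Z)+f(X,Y).$$
*Then $f(X,Y)=\Psi(X+Y)-\Psi(X)-\Psi(Y)$ for some law-invariant $\Psi$.*

**3. Countable partitions.** A function $I$ of countable partitions is an *additive partition entropy* if $I(\mathcal A\vee\mathcal B)=I(\mathcal A)+I(\mathcal B)$ for independent $\mathcal A,\mathcal B$. An *additive entropy* is a symmetric function $H$ of finite or infinite positive probability sequences with $H(p\otimes q)=H(p)+H(q)$. We write $H_P(\mathcal A)$ for its value on the measures of the atoms of $\mathcal A$.

Theorem 2. *Let $I$ be a real additive partition entropy defined on all countable partitions of a nonatomic space. Then there are an additive entropy $H$ and an additive functional $\Lambda$ on $L^0$ such that*
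$$I(\mathcal A)=H_P(\mathcal A)+\Lambda(L(\mathcal A)).$$

On finite partitions the last term is the entropy $L_{\mathfrak m}$ of [14], with $\mathfrak m(A)(t)=\Lambda(t1_A)$.

Proof. We first show that $I$ factors through $L$. For finite partitions this follows from Proposition 2 of [12], which treats one level set of $L$ at a time. We must treat infinitely many at once.

Lemma 3. *If $L(\mathcal A)=L(\mathcal A')$, then $I(\mathcal A)=I(\mathcal A')$.*

Proof. Write $I(\alpha)$ for the entropy of the partition generated by a countably valued $\alpha$. We use the following observation.

(∗) Suppose that $\varepsilon$ is independent of $\gamma$ and $\gamma'=\pi_\varepsilon(\gamma)$, where each $\pi_e$ is a permutation preserving the law of $\gamma$. Then $I(\gamma)=I(\gamma')$.

Indeed, $(\gamma,\varepsilon)$ and $(\gamma',\varepsilon)$ have independent coordinates and generate the same partition.

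Let $K_0,K_1,\dots$ be the level sets of $L(\mathcal A)$. Both partitions cut $K_j$ into the same number $k_j$ of equal atoms. Label them by $\alpha=(j,a)$ and $\alpha'=(j,a')$, with $a,a'\in\mathbb Z/k_j$.

Passing through a third partition, we may assume that $a$ and $a'$ are independent on each $K_j$. Then $a'-a$ is uniform and independent of $a$ there. Extend $a'-a$ from $K_0$ to a variable independent of $\alpha$, and apply (∗) with shifts acting on level $0$ only. This lets us assume that $\alpha=\alpha'$ on $K_0$. Fix a label $o$ of level $0$.

Let $\mu$ be the law of $\alpha$. Choose a positive integer-valued function $J$ of the labels, constant on levels and with finite fibres, such that $\sum_x2^{J(x)}\mu(x)<\infty$. For a large integer $n$, consider the laws
$$P(\beta=l)=2^{-l-1}\quad(l\ge0),\qquad P(\gamma=*)=\frac1n,\qquad P(\gamma=x)=\frac{2^{J(x)}\mu(x)}{n\mu(o)}.$$
The remaining mass of $\gamma$ is put on one further symbol.

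We can change $\alpha$ into $\alpha'$ successively on the $2n$ cells of an independent equipartition. So it suffices to treat the following situation. An event $G$ of probability $1/(2n)$ is independent of each of $\alpha,\alpha'$. The two agree off $G\setminus K_0$. On $G\cap K_j$, $j\ne0$, the difference $a'-a$ is uniform and independent of $a$.

Realize independent $\gamma,\beta$ with the above laws so that $G=\{\gamma=*,\beta=0\}$ and $(\gamma,\beta)$ is independent of each of $\alpha,\alpha'$. The involution
$$(x,*,0)\longleftrightarrow(o,x,J(x)),\qquad x\text{ not of level }0,$$
which fixes all other triples, preserves the product law. It sends $(\alpha,\gamma,\beta)$ and $(\alpha',\gamma,\beta)$ to triples $(\alpha_1,\gamma_1,\beta_1)$ and $(\alpha_1,\gamma_1',\beta_1)$ that differ only in the middle coordinate. By additivity,
$$I(\alpha)-I(\alpha')=I(\gamma_1)-I(\gamma_1').$$

Let $m_l$ be a common multiple of the $k_j$ for the levels on which $J=l$, with $m_l=1$ if there are none. Choose $s$ uniform on $\mathbb Z/m_{\beta_1}$ given $(\alpha_1,\gamma_1,\beta_1)$, in such a way that $s\equiv a'-a\pmod{k_j}$ on $G\cap K_j$ for $j\ne0$. Then $\varepsilon=(\alpha_1,\beta_1,s)$ is independent of $\gamma_1$.

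If $\alpha_1=o$, let $\pi_\varepsilon$ shift by $s$ the labels in the nonzero levels on which $J=\beta_1$. Otherwise let $\pi_\varepsilon$ be the identity. Then $\gamma_1'=\pi_\varepsilon(\gamma_1)$, and (∗) finishes the proof. □

Thus $I=\tilde I\circ L$. A countably valued $X$ is an information function exactly when $2^xP(X=x)$ is an integer for every $x$. Independent information functions come from independent partitions, so $\tilde I$ satisfies (1) on them. As in Lemma 2, it suffices to show that
$$\sum\tilde I(X_i)=\sum\tilde I(X_i') \tag{9}$$
for every cycle $z$ of information functions.

Let $\Gamma$ be the monoid generated by the values of the $X_i$. Its positive generators satisfy $\sum2^{-x}<\infty$. Hence
$$\sum_{t\in\Gamma}2^{-t}\le\prod_x(1-2^{-x})^{-1}<\infty .$$

We claim that for every $\Gamma$-valued $X$ there is an independent, countably valued $R$ such that $X+R$ is an information function. We round coefficients successively, as is done for arithmetic power series [6].

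Let $x_0$ be the least value of $X$, and let $\Gamma'$ be the monoid generated by the values of $X-x_0$. Again $\sum_{t\in\Gamma'}2^{-t}<\infty$, so bounded subsets of $\Gamma'$ are finite. For $t\in\Gamma'$ put
$$c_t=2^t\,\frac{P(X=x_0+t)}{P(X=x_0)}.$$
Since $c_0=1$, we can set $g_0=1$ and choose $g_t\in[0,1)$ recursively for $t>0$ so that every $n_t=\sum_{u+v=t}c_ug_v$ is an integer. Let $T$ be independent of $X$, with $P(T=t)$ proportional to $g_t2^{-t}$. Then $P(X-x_0+T=t)=n_t2^{-t}/W$ for a constant $W$. So $R=T-x_0+\log_2W$ has the required property.

For $\Gamma$-valued $X\sim X'$, take such an $R$ independent of $(X,X')$, and define
$$\Delta(X,X')=\tilde I(X+R)-\tilde I(X'+R).$$
This does not depend on $R$. To see it, pass through a third choice, so that $R_1,R_2,(X,X')$ may be assumed independent. With a further independent copy $X''$ of $X$,
$$\tilde I(X+R_1)+\tilde I(X''+R_2)=\tilde I(X+R_2)+\tilde I(X''+R_1).$$
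Subtracting the same identity for $X'$ proves the assertion.

It follows that $\Delta(X,X'')=\Delta(X,X')+\Delta(X',X'')$. Also (5) holds when $X,Y$ are independent, since the sum of independent choices of $R$ for $X$ and $Y$ serves for $X+Y$.

Fix a representative $X_\mu$ of each law $\mu$ on $\Gamma$, and put $\Phi(X)=\Delta(X,X_\mu)$ for $X$ of law $\mu$. Then $\Phi$ satisfies the hypothesis of Lemma 1(b). So (5) and (6) hold for $\Gamma$-valued variables, and $\Delta$ of a cycle depends only on its law.

We finish with an Eilenberg swindle. If $y$ is a $\Gamma$-valued cycle and $A$ is an independent event of probability $1/2$, then (5) and (6) give $\Delta(2y1_A)=\Delta(y)$. Take $N$ independent of $z$ with $P(N=k)=2^{-k}$ for $k\ge1$, and put $y=2^Nz$. Then $y1_{\{N=1\}}=2z1_{\{N=1\}}$, while $y1_{\{N>1\}}\sim2y1_A$. By (6),
$$\Delta(y)=\Delta(z)+\Delta(y),$$
so $\Delta(z)=0$. For information functions we may take $R=0$, so this is (9). Theorem 2 follows. □

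The domain in Theorem 2 matters, as it does in Theorem 1.

Remark 2. *The analogous statement for entropies defined only on partitions of finite Shannon entropy is false.*

Let $P(X=4^j)=7\cdot8^{-j}$ for $j\ge1$. Both $X$ and $2X$ are integrable information functions, but $X^\sharp\notin L^1$. Take $\tau$ as in Example 2, with $V=L^1$ and $\tau(X)\ne\tau(X')$ for an independent copy $X'$. Take a Lipschitz $f$ with $f(0)=0$, $f(4^j)=4^j$ and $f(2\cdot4^j)=0$.

Then $I(\mathcal A)=\tau(f(L(\mathcal A)))$ is additive on independent partitions of finite entropy. If it had the form in Theorem 2, then $2\tau(f(X))-\tau(f(2X))=2\tau(X)$ would be the same for $X$ and $X'$.

**4. Continuous and monotone solutions.** Under continuity or monotonicity the obstructions of Examples 2 and 3 disappear. In this section the space is only assumed nonatomic.

Lemma 4. *Let $\Phi$ solve (1) on the simple variables. Suppose that it is bounded on $\{t1_A:0\le t\le1,\ P(A)\le\varepsilon\}$ for some $\varepsilon>0$. Then there is a bounded finitely additive $m$, vanishing on null sets and on $\Omega$, such that*
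$$\Psi(X)=\Phi(X)-\int X\,dm$$
*is law-invariant. Moreover $|m(A)|\le2\sup\{|\Phi(1_B)|:P(B)=P(A)\}$, and $\Psi$ is monotone if $\Phi$ is.*

Proof. Take $\Lambda$ from Theorem 1. For $P(A)=P(B)$, the additive function $t\mapsto\Lambda(t1_A-t1_B)$ is bounded on $[0,1]$, uniformly in $A$ and $B$. This is seen by cutting both sets into $\lceil1/\varepsilon\rceil$ equal pieces. Hence the function is linear.

Let $U$ be uniform on the circle $\mathbb R/\mathbb Z$, and put $C(\theta,a)=\{U\in[\theta,\theta+a)\}$. Let $\mathfrak M$ be a translation-invariant mean on the bounded functions on the circle. Define
$$m(A)=\mathfrak M_\theta\,\Lambda\big(1_A-1_{C(\theta,P(A))}\big).$$
Invariance of $\mathfrak M$ makes $m$ finitely additive, and the bounds and vanishing properties are immediate.

For $P(A)=P(B)$ we have $m(A)-m(B)=\Lambda(1_A-1_B)$. Summing over level sets gives $\Phi(X)-\Phi(X')=\int(X-X')\,dm$ for $X\sim X'$.

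Finally $\mathfrak M_\theta\,m(C(\theta,a))=0$. Therefore $\Psi(f(U))=\mathfrak M_\theta\,\Phi(f(U-\theta))$ for step functions $f$, which proves the assertion on monotonicity. □

Let $\kappa_k$ denote the $k$-th cumulant.

Theorem 3. *Let $1\le p<\infty$ and $1/p+1/q=1$. The continuous real solutions of (1) on $L^p$ are exactly*
$$\Phi(X)=\mathsf E(gX)+\sum_{2\le k\le p}c_k\,\kappa_k(X),\qquad g\in L^q,\ c_k\in\mathbb R .$$
*In particular, for $p<2$ they are all linear.*

For $p=2$ this parallels the description of orthogonally additive functionals in [5], with additivity required only on independent pairs.

Proof. The displayed functionals are continuous solutions. Conversely, Lemma 4 applies to a continuous $\Phi$, and $m(A)\to0$ as $P(A)\to0$. So $m$ has a density $g$ with $\mathsf Eg=0$.

Choose $r>0$ with $|\Phi|\le1$ on the ball $\|X\|_p\le r$. For simple $X\sim X'$ in this ball, $|\mathsf E(gX)-\mathsf E(gX')|\le2$. Taking $X'$ independent of a close simple approximation of $g$ makes $\mathsf E(gX')$ arbitrarily small. Hence $|\mathsf E(gX)|\le2$, and $g\in L^q$. By density, $\Psi(X)=\Phi(X)-\mathsf E(gX)$ is law-invariant on $L^p$.

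We use Mattner's theorem [10]. It concerns the convolution semigroup of laws with all moments, where $\mu_n\to\mu$ means that $\int(1+|x|^k)\,d|\mu_n-\mu|\to0$ for every $k$. It says that every continuous real homomorphism of this semigroup is a finite linear combination of cumulants.

Such convergence implies $L^p$ convergence of quantile functions. So $\Psi=\sum_{k\le d}c_k\kappa_k$ on the variables with all moments. Suppose $c_d\ne0$. For $P(A_t)=t^{-d}$ and $t\to\infty$ we have $\Psi(t1_{A_t})\to c_d$. If $d>p$, then $t1_{A_t}\to0$ in $L^p$, a contradiction. Thus $d\le p$. The formula extends to $L^p$ by density, and $c_1$ is absorbed into $g$. □

For real $a\ne0$ put $K_a(X)=a^{-1}\ln\mathsf Ee^{aX}$. Let $K_0$, $K_\infty$ and $K_{-\infty}$ be the mean, the essential supremum and the essential infimum.

Theorem 4. *The real solutions of (1) on $L^\infty$ that are nondecreasing for the almost sure order are exactly*
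$$\Phi(X)=\int X\,dm+\int_{[-\infty,\infty]\setminus\{0\}}K_a(X)\,\mu(da).$$
*Here $m\ge0$ is finite, finitely additive and zero on null sets, and $\mu\ge0$ is a finite Borel measure. Both are unique.*

Proof. The displayed functionals are monotone solutions. Conversely, a monotone solution satisfies $\Phi(X+t)=\Phi(X)+t\Phi(1)$ for constants $t$, so it is Lipschitz. If $\Phi(1)=0$, then $\Phi=0$. Otherwise normalize so that $\Phi(1)=1$.

By Lemma 4 and uniform approximation, $\Phi(X)=\int X\,dm_0+\Psi(X)$. Here $\Psi$ is a law-invariant monotone solution on $L^\infty$ that fixes constants. Theorem 1 of [11] states that every such $\Psi$ equals $\int K_a\,\mu_0(da)$ for a unique Borel probability measure $\mu_0$ on $[-\infty,\infty]$. Put $m=m_0+\mu_0(\{0\})P$, and let $\mu$ be $\mu_0$ without its atom at $0$.

It remains to prove $m(A)\ge0$, and we may assume $P(A)<1$. Split $A^c$ into sets $B,C$ of positive measure, and put $X_t=t(1_B-1_C)$. For $a\ne0$, the difference $K_a(X_t+1_A)-K_a(X_t)$ lies in $[0,1]$ and tends to $0$ as $t\to\infty$. By dominated convergence,
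$$0\le\Phi(X_t+1_A)-\Phi(X_t)\longrightarrow m(A).$$

Given two representations, $m_1-m_2$ is a bounded additive function of $P(A)$. So it equals $cP$, say with $c\ge0$. Uniqueness in [11] shows that $\mu_2$ is $\mu_1$ together with a mass $c$ at $0$. Hence $c=0$ and $\mu_1=\mu_2$. □
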